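# Crossing Distributions and the Accuracy Required of a Generated Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a nonseparable triangular model, the control variable is the conditional rank of the endogenous regressor. Locally robust estimators of an integrated average structural function have a remainder that is quadratic in the error of this rank, which suggests that the first step must converge faster than $n^{-1/4}$. We show that the required rate depends on how the first-stage conditional distributions cross. Without crossing, no estimator tolerates a slower first step. With crossing and a rank condition on the outcome, slower first steps permit root-$n$ inference. Suppose the first step fits a location and $D$ linear shape coefficients and has error $\varepsilon$. The minimax error is then $n^{-1/2}+\varepsilon^{\kappa}$, up to an arbitrarily small power of $n$ in the second term, where $\kappa=D+3$ if the family of shapes is closed under rescaling and $\kappa=D+2$ otherwise. In particular, the threshold for a location–scale fit is $n^{-1/8}$. With one nonlinear shape parameter, any polynomial rate can suffice. The outcome equation is nonparametric, and no smoothness in the instrument is imposed.

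## 1 Introduction

Structural effects of a continuous endogenous variable are often identified by conditioning on its rank given an instrument, $V=F_{X|Z}(X\mid Z)$ (Imbens and Newey, 2009). The researcher estimates this conditional CDF, regresses the outcome on the regressor and the fitted rank, and averages over the rank. When the instrument has many components, the first step is the hardest of the three.

Its first-order effect is well understood (Mammen, Rothe, and Schienle, 2012; Hahn and Ridder, 2019). Building on Escanciano and Pérez-Izquierdo (2023), Escanciano and Gazzei (2026, Section 4.1) derive a moment for the integrated average structural function that is locally robust to both the conditional CDF and the response regression. Such corrections leave a quadratic remainder. Their sufficient condition for controlling it, stated for two-step control-function moments, is a first-step error of order $o(n^{-1/4})$.

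We ask whether this rate is a requirement of the parameter or only of the moment. Following the structure-agnostic formulation of Balakrishnan, Kennedy, and Wasserman (2023), we take the fitted conditional distribution as given and assume only a bound $\varepsilon$ on its error. The answer depends on a feature that plays no role in the first-order theory: whether, and how richly, the CDFs associated with different instrument values cross.

| Fitted conditional quantile function | Minimax error beyond $n^{-1/2}$ | Threshold for $\varepsilon$ |
|---|---|---|
| Location: $A(z)+s_0(v)$ | $\varepsilon^2$ | $n^{-1/4}$ |
| Location–scale: $A(z)+B(z)s_1(v)$ | $\varepsilon^4$ | $n^{-1/8}$ |
| $A(z)+s_0(v)+\sum_{l\le D}B_l(z)s_l(v)$, with $s_0$ outside the span of the $s_l$ | $\varepsilon^{D+2}$ | $n^{-1/(2D+4)}$ |
| $A(z)+\sum_{l\le D}B_l(z)s_l(v)$ | $\varepsilon^{D+3}$ | $n^{-1/(2D+6)}$ |
| Location and one nonlinear shape (Example 3) | below any power of $\varepsilon$ | any polynomial rate |

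These families describe the fit. The true first stage need only be within $\varepsilon$ of it.

Several other routes lead past $n^{-1/4}$. Higher-order influence functions use smoothness in the conditioning variables (Robins et al., 2008), which we do not assume. In the partially linear model, Mackey, Syrgkanis, and Zadik (2018) obtain second-order robustness from non-Gaussian treatment noise, and Jin, Mackey, and Syrgkanis (2025) obtain higher orders when that noise is independent of the covariates. Neither of our equations is additive. Waterman and Lindsay (1996) and Bonhomme, Jochmans, and Weidner (2024) orthogonalize against higher derivatives of a specified likelihood, and Bonhomme et al. (2026) treat specified moment conditions. Escanciano and Terschuur (2026) show that the variance cost of a second-order correction can be infinite with continuous covariates. Our scores also invert a matrix of higher derivatives, but these are derivatives of an unknown regression on the mismeasured rank.

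The small-measurement-error expansions of Chesher (1991) and Evdokimov and Zeleneev (2024) are closely related. The latter authors use an instrument to reduce the bias of a nonparametric regression to third or fourth order, assuming that the error distribution does not depend on the instrument. Here the error is an arbitrary function of the instrument. Crossing first-stage CDFs also appear in Torgovitsky (2015) and D'Haultfœuille and Février (2015), where they help identify models with a scalar outcome disturbance.

There are three contributions. First, we construct corrections of any order $k$. The outcome is informative about the rank, so $k$ transformations of it give approximately unbiased estimates of the first $k$ powers of the rank error. Crossing allows these estimates to be combined into a score for the target.

Second, we give a feasible estimator. The difficulty is that the response regression cannot be estimated with error below $\varepsilon^2$, whatever the design. We isolate a class of errors that affect neither the target nor the scores, and estimate the regression up to such errors.

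Third, we prove lower bounds over all estimators. They match the upper bounds in the first four rows of the table. They also show that the $n^{-1/4}$ requirement returns if the distributions do not cross, or if the target weights the ranks unequally.

Section 2 gives the setting and examples. Section 3 constructs the corrections, Section 4 estimates the response regression, and Section 5 contains the upper and lower bounds. All proofs are in the Appendix.

## 2 Setting and Motivating Examples

We observe $n$ independent copies of $O=(Y,X,Z)$, where
$$
Y=f(X,U),\qquad X=r(Z,V),\qquad (U,V)\perp Z,\qquad V\sim \mathrm{Unif}[0,1].
$$
The function $r(z,\cdot)$ is strictly increasing, and $U$ and $Z$ have arbitrary dimension. Let $\mu(x,v)=\mathbb E[f(x,U)\mid V=v]$. The target is the integrated average structural function
$$
\beta=\iint q(x)\mu(x,v)\,dv\,dx ,
$$
where $q$ is a known smooth density supported in the interior of a compact interval $I$.

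Smooth means infinitely differentiable, although each result uses only finitely many derivatives. We write $\|\cdot\|_p$ for the $C^p$ norm on the domain of the function. Constants $C$ and $C_p$ do not depend on $n$. The distribution and the fit may depend on $n$, and stochastic orders are uniform over the models satisfying our assumptions.

The first step is computed on an independent sample, on which we condition. Write the fitted conditional quantile function as
$$
\widehat r(z,v)=A(z)+S_z(v),\qquad S_z(0)=0 .
$$
We call $A$ its location and $S$ its shape. Let $\widehat\gamma(\cdot,z)$ be the corresponding CDF, and let $\widehat V=\widehat\gamma(X,Z)$ be the generated control. Fix an integer $k\ge1$, and put $\varepsilon=n^{-\tau}$ for a known $\tau>0$.

**Assumption 1 (First step).** (i) $|A|\le C$, $S'\ge 1/C$, and $\|S\|_p\le C_p$ for all $p$. (ii) $\mathbb E|r(Z,V)-\widehat r(Z,V)|^{k+1}\le\varepsilon^{k+1}$.

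For $k>1$, part (ii) is stronger than a mean-square bound. A uniform error bound implies it for every $k$.

**Assumption 2 (Support).** There are a known probability measure $\rho$ on shapes satisfying Assumption 1(i), a compact interval $\mathcal A$, and a function $W_0(Z)\ge0$ such that, for all bounded $\varphi$,
$$
\mathbb E[W_0\,\varphi(A,S)]=\int\!\!\int_{\mathcal A}\varphi(a,s)\,da\,\rho(ds).
$$
The interval $\mathcal A$ contains $x-s(v)$ for all $x\in I$, $v\in[0,1]$, and $\rho$-almost all $s$. A function $W(Z)$ is available with $|W|\le C$ and $\mathbb E|W-W_0|\le C\varepsilon$.

This is a common-support condition: curves of every shape under $\rho$ pass through every point of $I\times[0,1]$. The weight $W_0$ is an inverse density, as in special-regressor methods (Lewbel, 2000). It involves only the law of the fitted quantities $(A,S)$.

**Assumption 3 (Outcome).** $T\in\mathbb R^k$ is a known function of $Y$, with $T_1=Y$ and $|T|\le C$. On $I\times[0,1]$, the regression $M(x,v)=\mathbb E[T\mid X=x,V=v]$ satisfies $\|M\|_p\le C_p$ for all $p$. On the same set, the conditional variance of $T$ and the $k\times k$ matrix
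$$
J_M=(\partial_vM,\dots,\partial_v^kM)
$$
have inverses bounded by $C$.

For instance, take $T=(Y,\dots,Y^k)^\top$. If $Y=\mu(X,V)$ plus independent bounded noise with at least $k+1$ support points, then $\det J_M=\prod_{i\le k}i!\,(\partial_v\mu)^i$. The rank condition then reduces to $\partial_v\mu\ne0$. If $Y$ has density proportional to $e^{vy}$ on $[0,1]$, then $J_M$ is the conditional variance of $T$ times a unit triangular matrix, and the condition again holds.

**Example 1 (Distributions that do not cross).** Suppose that $\partial_v\widehat r(z,v)=\Lambda(\widehat r(z,v),v)$ for a fixed smooth $\Lambda>0$. Then only one fitted curve passes through each point. This describes location models, and fits in which $Z$ acts monotonically through one index. $\triangle$

**Example 2 (Affine quantile families).** Suppose that
$$
S_z(v)=s_0(v)+\sum_{l=1}^DB_l(z)s_l(v),\qquad D\ge0 .
$$
The $s_l$ are fixed smooth functions with $s_l(0)=0$, and $\det\big(s_l^{(p)}(v)\big)_{1\le l,p\le D}\neq0$ on $[0,1]$. Under $\rho$, the vector $B$ is uniform on a fixed cube. Define
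$$
\kappa=\begin{cases}D+3,& s_0\in\operatorname{span}(s_1,\dots,s_D),\\ D+2,&\text{otherwise.}\end{cases}
$$
A location fit has $\kappa=2$. A location–scale fit has $\kappa=4$. $\triangle$

**Example 3 (A nonlinear shape parameter).** Let $S_z(v)=e^{B(z)(1+v)}-e^{B(z)}$, so that the fitted laws are shifted log-uniform distributions. Under $\rho$, $B$ is uniform on $[1,2]$. $\triangle$

## 3 Higher-Order Corrections

### 3.1 The crossing condition

For $0\le i\le p$, define the Bell polynomials
$$
\mathcal B_{p,i}(s,v)=\frac1{i!}\,\partial_t^p\{s(t)-s(v)\}^i\Big|_{t=v}.
$$
The first nonzero ones are $1$, $s'$, $s''$, and $(s')^2$.

**Assumption 4 (Crossing of order $k$).** There are measurable functions $\omega_l(s,v)$, with $\|\omega_l(s,\cdot)\|_p\le C_p$ for all $p$, such that for every $v$:

(i) $\int\omega_0\mathcal B_{p,i}\,d\rho=\mathbf 1\{p=0\}$ for $0\le i\le p\le k-1$;

(ii) $\int\omega_l\mathcal B_{p,i}\,d\rho=\mathbf 1\{(p,i)=(l,1)\}$ for $1\le l\le k-2$ and $0\le i\le p\le k-2$.

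The signed weight $\omega_0$ extrapolates from the curves through a point to a flat curve, in the manner of Richardson extrapolation. A flat curve corresponds to an instrument value that would set $X$ regardless of $V$. Part (ii) is needed only to estimate the response regression.

**Proposition 1 (Orders of crossing).** Assumption 4 always holds for $k=1$. It holds for $k=2$ if $\operatorname{Var}_\rho(S'(v))\ge1/C$ for all $v$. It holds for $k=\kappa-1$ in Example 2, and for every $k$ in Example 3.

### 3.2 The corrected score

Fix compact intervals $I=I_1\supset\dots\supset I_{k+1}\supset\operatorname{supp}q$, each in the interior of the preceding one. Put $\mathcal D_j=I_j\times[0,1]$. We construct scores for linear functionals
$$
\langle\lambda,\sigma\rangle=\iint\lambda^\top\sigma\,dx\,dv .
$$
Write $\bar\lambda(v)=\int\lambda(x,v)\,dx$. Call a smooth $\lambda:\mathbb R\times[0,1]\to\mathbb R^k$ *admissible at stage $j$* if it vanishes for $x\notin I_{j+1}$ and

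- for $j<k$: $\bar\lambda_{i+1}=\bar\lambda_i'$ for $1\le i<j$;
- for $j=k$: $\lambda_{i+1}=\partial_v\lambda_i$ for $1\le i<k$.

For such $\lambda$ and $0\le p<j$, set
$$
\nu_p=\sum_{l=0}^p\binom pl(-1)^l\partial_v^{p-l}\lambda_{l+1},\qquad
H_s(x,v)=\omega_0(s,v)\lambda_1(x,v)-\sum_{l=1}^{j-1}\omega_l(s,v)\int_{-\infty}^x\nu_l(x',v)\,dx' .
$$
When $j=k$, we have $\nu_l=0$ for $l\geq1$, and the last sum is omitted. Define a function $\ell_{a,s}$ on $[0,1]$ by
$$
\ell_{a,s}'(v)=H_s(a+s(v),v),\qquad \int_0^1\ell_{a,s}(v)\,dv=0 .
$$
Let $b_{a,s}(v)\in\mathbb R^k$ have $i$th component $\ell^{(i)}_{a,s}(v)$ for $i\le j$, and $\lambda_i(a+s(v),v)$ for $i>j$. All these objects are linear in $\lambda$.

**Lemma 1 (Representation).** Suppose Assumption 4 holds and $\lambda$ is admissible at stage $j$. Then $\|\ell_{a,s}\|_{k+1}+\|b_{a,s}\|_1\le C\|\lambda\|_{2k}$, and $b_{a,s}(v)=0$ if $a+s(v)\notin I_{j+1}$. Moreover,
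$$
\int b_{x-s(v),s}(v)\,\rho(ds)=\lambda(x,v).\tag{1}
$$

Write $\ell_Z$ and $b_Z$ for these functions at $(a,s)=(A,S)$. For a candidate regression $m$ on $\mathcal D_j$, define $J_m$ as in Assumption 3. The corrected score is
$$
\psi_j(O;m,\lambda)=W\Big[\ell_Z(\widehat V)+\mathbf 1\{X\in I_j\}\,b_Z(\widehat V)^\top J_m(X,\widehat V)^{-1}\{T-m(X,\widehat V)\}\Big].\tag{2}
$$

When $m=M$, the $i$th component of $J_m^{-1}(T-m)$ has conditional mean approximately $(V-\widehat V)^i/i!$. The bracket therefore estimates the Taylor expansion of $\ell_Z(V)$, and $\ell_Z(V)$ has mean zero given $Z$. For $k=1$, $\lambda=q\,\partial_v\mu$, and a correctly fitted location model, (2) at $m=M$ is the influence function of Escanciano and Gazzei (2026).

### 3.3 Robustness

Call a smooth $g:[0,1]\to\mathbb R^k$ *neutral* if
$$
\sum_{i=1}^k\int_0^1g_i\varphi^{(i)}\,dv=0\qquad\text{for every smooth }\varphi .
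$$
Replacing $m$ by $m+J_mg$ then leaves $\int m(x,v)\,dv$ unchanged. One may think of this replacement as blurring the rank in the same way at every $x$ while keeping it uniform.

**Lemma 2 (Bias of the score).** Suppose Assumptions 1–4 hold and $\lambda$ is admissible at stage $j$. Let $\|m\|_{k+1}+\|J_m^{-1}\|_0\le C$, and suppose that on $\mathcal D_j$
$$
M=m+J_m\{g(v)+\sigma(x,v)\},\qquad g\text{ neutral},\qquad g_i=0\ \text{ for } i\ge j.\tag{3}
$$
If $\|g_i\|_0\le\theta\varepsilon^i$ for all $i$ and $\|\sigma\|_1\le\theta\varepsilon^j$, where $\theta\ge1$, then
$$
|\psi_j(O;m,\lambda)|\le C\|\lambda\|_{2k},\qquad
\big|\mathbb E\psi_j(O;m,\lambda)-\langle\lambda,\sigma\rangle\big|\le C\theta\varepsilon^{j+1}\|\lambda\|_{2k}.
$$

Thus the score measures the non-neutral error $\sigma$ to one further order, even when the neutral error is much larger than $\sigma$.

## 4 Estimation of the Response Regression

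We apply Lemma 2 repeatedly, using a new subsample at each stage. Write $\mathbb P_n$ for the average over the current subsample, which is a fixed fraction of the data.

We first specify a boundary-corrected kernel on a rectangle $\mathcal R\subset\mathbb R^2$. Let $\chi\ge0$ be a nonzero smooth function supported in the interior of $\mathcal R$. Let $(P_l)$ be an $L^2(\chi)$-orthonormal basis of the polynomials of degree less than $N$, and put $Q(u,t)=\chi(t)\sum_lP_l(u)P_l(t)$. For $0<h\le1$, define $\mathcal K_u$ by
$$
\Pi\varphi(u)=\int Q(u,t)\varphi(u+h(t-u))\,dt=\int\mathcal K_u(u')\varphi(u')\,du' .
$$
Then $\mathcal K_u$ is smooth and supported in the interior of $\mathcal R$. A change of variables and Taylor's formula give
$$
\|\partial_u^\alpha\mathcal K_u\|_p\le Ch^{-2-|\alpha|-p},\qquad \|\Pi\varphi-\varphi\|_p\le Ch^N\|\varphi\|_{p+N},\tag{4}
$$
with constants depending on $N$, $p$, and $\alpha$.

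The initial estimator, on $\mathcal R=\mathcal D_1$, is
$$
m(u)=\mathbb P_n[W\mathcal K_u(X,\widehat V)T].\tag{5}
$$

To pass from stage $j<k$ to stage $j+1$, we make kernel weights admissible. Given a smooth $\lambda$ supported in $\mathcal D_{j+1}$, choose $\varphi$ with $\varphi^{(j)}=\bar\lambda_j$ and $\int\varphi^{(i)}=\int\bar\lambda_i$ for $1\le i<j$. Put
$$
\lambda_i^\sharp=\lambda_i+\mathbf 1\{i\le j\}\,q(x)\{\varphi^{(i)}(v)-\bar\lambda_i(v)\}.
$$
For $i\le j$, the integral of $\lambda_i^\sharp$ over $x$ is $\varphi^{(i)}$. Hence $\lambda^\sharp$ is admissible at stage $j$, and $\|\lambda^\sharp\|_p\le C\|\lambda\|_p$. With $\mathcal R=\mathcal D_{j+1}$ and $\mathbf e_i$ the $i$th unit vector, the update is
$$
\widehat\sigma_i(u)=\mathbb P_n\psi_j\big(O;m,(\mathcal K_u\mathbf e_i)^\sharp\big),\qquad m^+=m+J_m\widehat\sigma .\tag{6}
$$
If a required matrix inverse does not exist, all subsequent estimates are set to zero.

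**Proposition 2 (Estimation up to neutral errors).** Suppose Assumptions 1–4 hold with $\tau\le1/(2k)$. Fix $j\le k$, an integer $p$, and $\eta>0$. The bandwidths and kernel orders can be chosen so that, with probability approaching one, the stage-$j$ estimator satisfies (3) with
$$
\|g_i\|_p\le n^\eta\varepsilon^i,\qquad \|\sigma\|_p\le n^\eta\varepsilon^j,\qquad \|m-M\|_p\le n^\eta\varepsilon .
$$

## 5 Asymptotic Theory

### 5.1 Cross-fitted estimation and asymptotic normality

Let $\lambda^m$ have components $\lambda_i^m=q\,\partial_v^im_1$, where $m_1$ is the first component of $m$. It is admissible at stage $k$. Split the sample into two halves. For each observation $i$, let $m^{[i]}$ be the stage-$k$ estimator computed from the other half. Define
$$
\widehat\psi_i=\psi_k\big(O_i;m^{[i]},\lambda^{m^{[i]}}\big),\qquad
\widehat\beta=\frac1n\sum_{i=1}^n\Big\{\iint q\,m_1^{[i]}\,dx\,dv+\widehat\psi_i\Big\}.
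$$
Let $\widehat\Omega$ be the sample variance of the $\widehat\psi_i$, and write $\psi^*=\psi_k(\cdot\,;M,\lambda^M)$.

**Theorem 1 (Upper bound and inference).** Suppose Assumptions 1–4 hold, and fix $\eta>0$. For suitable bandwidths and kernel orders,
$$
\widehat\beta-\beta=\frac1n\sum_{i=1}^n\{\psi^*(O_i)-\mathbb E\psi^*\}+o_P(n^{-1/2})+O_P(n^\eta\varepsilon^{k+1}).
$$
The score $\psi^*$ is bounded, and its variance is bounded away from zero for large $n$. If $\tau>1/(2k+2)$ and $\eta$ is small enough, then
$$
\sqrt n\,(\widehat\beta-\beta)/\widehat\Omega^{1/2}\rightsquigarrow N(0,1).
$$

### 5.2 Lower bounds

Take a known law of $Z$ and a fit satisfying Assumption 1(i). Suppose $Z$ includes a uniform coordinate $Z_0$ that is independent of the others and unused by the fit. It represents instrument variation that the first step has missed.

Let $\pi(y\mid x,v)$ be an outcome density on $[0,1]$ that is bounded away from zero, has bounded derivatives of all orders in $(x,v)$, and has $\partial_v\mu>0$. Here $x$ ranges over a compact interval containing $I$ and a neighborhood of all fitted supports. An example is $\pi\propto e^{vy}$.

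Let $\mathcal P_n$ consist of the triangular models whose first stage $r$ and outcome density $\widetilde\pi$ satisfy
$$
\sup_z\|r(z,\cdot)-\widehat r(z,\cdot)\|_1\le\varepsilon,\qquad
\sup_y\|\widetilde\pi(y\mid\cdot)-\pi(y\mid\cdot)\|_p\le C_p(\varepsilon+n^{-1/2})\quad\text{for all }p,
$$
with sufficiently large constants. These models satisfy Assumption 1(ii). For large $n$ they satisfy Assumption 3 whenever $\pi$ does. We say that $\Delta_n$ is a *lower bound* for $\beta$ if, for some $c>0$,
$$
\liminf_n\ \inf_{\widetilde\beta}\ \sup_{\mathcal P_n}\ \mathbb P\big(|\widetilde\beta-\beta|\ge c\Delta_n\big)\ge\tfrac14 ,
$$
where the infimum is over all functions of the sample and the fit.

**Theorem 2 (Lower bounds).**

(a) In Example 2, $n^{-1/2}+\varepsilon^\kappa$ is a lower bound for $\beta$.

(b) In Example 1, $\min\{\varepsilon^2,\,n^{-1/2}\varepsilon^{-2}\}$ is a lower bound for $\beta$.

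(c) For any fit and any smooth nonconstant $\varpi$, $\varepsilon^2$ is a lower bound for $\iint q(x)\varpi(v)\mu(x,v)\,dx\,dv$.

Part (c) shows that the neutral error in Proposition 2 cannot be removed. It also shows that smoothly trimming extreme ranks restores the $n^{-1/4}$ requirement in every design.

### 5.3 Applications

For the positive statements below, Assumptions 1–3 are maintained at the indicated $k$.

**Example 1—continued.** If $\tau<1/4$, the bound in Theorem 2(b) is of larger order than $n^{-1/2}$. Root-$n$ estimation is then impossible, so the $n^{-1/4}$ requirement belongs to the parameter. By contrast, if the fitted curves through each point have slopes with variance bounded away from zero, Theorem 1 applies with $k=2$, and $\tau>1/6$ suffices. $\triangle$

**Example 2—continued.** Take $k=\kappa-1$. Proposition 1 and Theorems 1 and 2(a) give the following result.

**Corollary 1 (Sharp thresholds).** For every $\eta>0$, the minimax error for $\beta$ over $\mathcal P_n$ is at least of order $n^{-1/2}+\varepsilon^\kappa$ and at most of order $n^{-1/2}+n^\eta\varepsilon^\kappa$. Root-$n$ normal inference is possible if $\tau>1/(2\kappa)$. No estimator is uniformly root-$n$ consistent if $\tau<1/(2\kappa)$.

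Every integer $\kappa\ge2$ occurs. A family closed under rescaling gains one order because it contains the flat curve, even though no instrument value need come close to that curve. $\triangle$

**Example 3—continued.** For any $\tau>0$, choose $k$ with $(k+1)\tau>1/2$. Theorem 1 then gives root-$n$ normal inference. $\triangle$

**Remark 1 (Unknown instrument distribution).** In Example 2, suppose $(A,B)$ has a Lipschitz density bounded away from zero on the product of $\mathcal A$ and the cube. A truncated histogram from another subsample gives $\mathbb E|W-W_0|=O_P(n^{-1/(D+3)})$. Since $1/(2\kappa)<1/(D+3)$, estimating the weights does not change the threshold.

## 6 Conclusions

The accuracy required of an estimated conditional rank depends on how the instrument moves the distribution of the regressor. If the fitted distributions do not cross, the $n^{-1/4}$ requirement cannot be relaxed. Variation in scale lowers the threshold to $n^{-1/8}$, and variation in shape can remove any polynomial threshold. The improvement uses the outcome as a second measurement of the rank, and it relies on the target averaging all ranks equally.

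The upper bounds require bounded supports, a smooth response regression, and a first-step bound in $L^{k+1}$. The rank condition excludes exogenous regressors and, for $k\ge2$, binary outcomes. The lower bounds treat the true first stage as nonparametric, and need not hold if it is known to belong exactly to the fitted family. We have not settled the boundary case $\tau=1/(2\kappa)$, the smallest attainable variance, or the finite-sample cost of the signed weights.

## Appendix A. Proofs of the Representation and Robustness Results

**Proof of Proposition 1.** For $k=1$, take $\omega_0=1$. For $k=2$, let $\bar s=\int s'\,d\rho$ and take $\omega_0=1-\bar s(s'-\bar s)/\operatorname{Var}_\rho(S')$.

For the examples, suppose that $1$ and the $\mathcal B_{p,i}(\cdot,v)$, $1\le i\le p\le d$, are linearly independent in $L^2(\rho)$ for every $v$. Their Gram matrix is then smooth and invertible on $[0,1]$. The dual basis supplies smooth weights satisfying (i) when $k-1\le d$, and (ii) when $k-2\le d$.

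Each $\mathcal B_{p,i}$ with $1\le i\le p$ is a nonzero polynomial in $s',\dots,s^{(p)}$. Its monomials have $i$ factors and $p$ derivatives in total. Different pairs $(p,i)$ therefore share no monomial.

In Example 2, the map $B\mapsto(S'(v),\dots,S^{(D)}(v))$ is an affine bijection, so independence holds with $d=D$. This gives (i) for $k\le D+1$ and (ii) for $k\le D+2$. Suppose further that $s_0=-\sum_lB_l^*s_l$. Let $\omega_0$ be the polynomial in $B$ that represents, in $L^2(\rho)$, evaluation at $B^*$ on polynomials of degree at most $D+1$. For $p\ge1$, $\mathcal B_{p,i}$ is a polynomial in $B$ of degree at most $i$ that vanishes at $B^*$. Hence (i) holds for $k=D+2$.

In Example 3, $\mathcal B_{p,i}$ is a positive constant times $B^pe^{iB(1+v)}$ for $1\le i\le p$. These functions of $B$ and the constant are linearly independent, for every $d$. $\square$

**Proof of Lemma 1.** For $1\le p<j$, admissibility gives
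$$
\int\nu_p\,dx=\bar\lambda_1^{(p)}\sum_{l=0}^p\binom pl(-1)^l=0 .
$$
Thus $H_s$ vanishes for $x\notin I_{j+1}$. The support and norm statements follow.

Equation (1) is immediate for components $i>j$. For the others, define
$$
\Phi(x;v,t)=\int\ell'_{x-s(t),s}(v)\,\rho(ds)=\int H_s\big(x+s(v)-s(t),v\big)\,\rho(ds).
$$
By Faà di Bruno's formula and Assumption 4, for $0\le p<j$,
$$
\partial_t^p\Phi\big|_{t=v}=\sum_{i=0}^p(-1)^i\int\mathcal B_{p,i}\,\partial_x^iH_s\,d\rho=\nu_p .
$$
Write $\partial_v=(\partial_v+\partial_t)-\partial_t$, and note that $\partial_v+\partial_t$ differentiates along the diagonal. For $0\le l<j$, binomial inversion gives
$$
\partial_v^l\Phi\big|_{t=v}=\sum_{p=0}^l\binom lp(-1)^p\partial_v^{l-p}\nu_p=\lambda_{l+1}.
$$
The left side is component $l+1$ of the integral in (1). $\square$

**Proof of Lemma 2.** Normalize $\|\lambda\|_{2k}=1$, and drop the subscript $Z$. Boundedness follows from Lemma 1. Put $X^*=\widehat r(Z,V)$ and $e=X-X^*$. The CDF $\widehat\gamma(\cdot,Z)$ is Lipschitz and $\widehat\gamma(X^*,Z)=V$, so $|\widehat V-V|\le C|e|$. Also, $\widehat r(Z,\widehat V)$ lies between $X^*$ and $X$.

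Let $E$ be the conditional mean, given $(Z,V)$, of the bracket in (2). We claim that
$$
E=\ell(V)+\sum_{i<j}g_i(V)\ell^{(i)}(V)+b(V)^\top\sigma(X^*,V)+O\big(\theta(\varepsilon+|e|)^{j+1}\big).\tag{7}
$$
The third term is read as zero if $X^*\notin I_{j+1}$. Let $d_0>0$ be the distance from $I_{j+1}$ to the complement of $I_j$.

If $|e|\ge d_0$, then (7) holds because all terms are $O(\theta)$.

If $|e|<d_0$ and $X\notin I_j$, the segment from $X^*$ to $X$ avoids $I_{j+1}$. Hence $b(V)=0$ and $\ell(\widehat V)=\ell(V)$, and (7) holds without remainder.

If $X\in I_j$, put
$$
c=J_m(X,\widehat V)^{-\top}b(\widehat V),\qquad L(v)=\ell(\widehat V)+c^\top\{m(X,v)-m(X,\widehat V)\}.
$$
Since $\mathbb E[T\mid Z,V]=M(X,V)$, equation (3) gives
$$
E=L(V)+\sum_{i<j}g_i(V)L^{(i)}(V)+c^\top J_m(X,V)\sigma(X,V).
$$
By construction, $L^{(i)}(\widehat V)=\ell^{(i)}(\widehat V)$ for $0\le i\le j$. Both functions are bounded in $C^{j+1}$, so $|L^{(i)}(V)-\ell^{(i)}(V)|\le C|e|^{j+1-i}$. Next, $c^\top J_m(X,V)=b(V)^\top+O(|e|)$. Finally, if $b(V)\ne0$, then $X^*\in I_{j+1}$ and $|\sigma(X,V)-\sigma(X^*,V)|\le C\theta\varepsilon^j|e|$. These bounds prove (7).

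Given $Z$, the rank $V$ is uniform. The first two terms of (7) therefore have conditional mean zero, because $\int\ell=0$ and $g$ is neutral. For the third, Assumption 2, the substitution $x=a+s(v)$, and (1) give
$$
\mathbb E[W_0\,b(V)^\top\sigma(X^*,V)]=\langle\lambda,\sigma\rangle .\tag{8}
$$
Replacing $W_0$ by $W$ costs $O(\theta\varepsilon^{j+1})$. By Assumption 1(ii), the remainder in (7) has mean of the same order. $\square$

## Appendix B. Proofs for Estimation and Inference

**Proof of Proposition 2.** We use induction on $j$, for all $p$ and $\eta$ simultaneously. We may assume $p\ge k+1$ and $\eta<\tau$. For the stage being constructed, set
$$
p_1=p+k,\qquad \theta=n^{\eta/4},\qquad h=\theta^{-1/(p_1+2k+4)},
$$
and choose a fixed $N$ with $h^N\le\varepsilon$. By (4),
$$
\|\partial_u^\alpha\mathcal K_u\|_{2k}\le C\theta\qquad\text{for }|\alpha|\le p_1+2.\tag{9}
$$

The summands in (5) and (6) are linear in $\mathcal K_u$, so derivatives in $u$ fall on the kernel. By (9) and Lemma 2, these derivatives are $O(\theta)$ up to order $p_1+2$. Conditional on earlier stages, the centered sample average thus has expected squared $H^{p_1+2}$ norm $O(\theta^2/n)$. Sobolev's embedding on a rectangle bounds its $C^{p_1}$ norm by
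$$
O_P(\theta n^{-1/2})=O_P(\theta\varepsilon^k).\tag{10}
$$

*Initial stage.* The mean of (5) is $\mathbb E[W\mathcal K_u(X,\widehat V)M(X,V)]$. Replace $\widehat V$ by $V$, then $X$ by $X^*$, then $W$ by $W_0$. The product $\mathcal K_uM$ extends smoothly by zero, so each replacement costs $O(\theta\varepsilon)$ in $C^{p_1}$. The result is $\Pi M(u)$. By (4) and (10), $\|m-M\|_{p_1}=O_P(\theta\varepsilon)$. Hence $J_m^{-1}$ is bounded in $C^p$ with probability approaching one. Take $g=0$ and $\sigma=J_m^{-1}(M-m)$.

*From $j$ to $j+1\le k$.* Apply the induction hypothesis with order $p_1+N+k$ and exponent $\eta/4$, and work on the event where it holds.

We first extract a neutral part of $\sigma$. Put $\sigma_i^q(v)=\int q(x)\sigma_i(x,v)\,dx$, and define recursively
$$
F_1=\sigma_1^q,\qquad \bar F_i=\int_0^1F_i,\qquad F_{i+1}(v)=\sigma_{i+1}^q(v)-\int_0^v(F_i-\bar F_i).
$$
The last integral vanishes at $v=0$ and $v=1$. Repeated integration by parts gives, for every smooth $\varphi$,
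$$
\sum_{i\le j}\int\sigma_i^q\varphi^{(i)}=\sum_{i<j}\bar F_i\int\varphi^{(i)}+\int F_j\varphi^{(j)}.\tag{11}
$$
Consequently,
$$
g^+=\big(\sigma_1^q-\bar F_1,\dots,\sigma_{j-1}^q-\bar F_{j-1},\ \sigma_j^q-F_j,\ 0,\dots,0\big)
$$
is neutral, and $\|g^+\|_l\le C\|\sigma\|_l$ for every $l$. Applying (11) to the function $\varphi$ in the definition of $\lambda^\sharp$ yields
$$
\langle\lambda^\sharp,\sigma\rangle=\langle\lambda,\sigma-g^+\rangle .
$$

By Lemma 2 and (9), the conditional mean of $\widehat\sigma$ is therefore $\Pi(\sigma-g^+)+O(\theta^2\varepsilon^{j+1})$ in $C^{p_1}$. Together with (4) and (10), this gives
$$
\|\widehat\sigma-(\sigma-g^+)\|_{p_1}=O_P(\theta^2\varepsilon^{j+1}),\qquad \|m^+-m\|_{p_1}=O_P(\theta^2\varepsilon^j).
$$
On $\mathcal D_{j+1}$ we have the identity
$$
M-m^+-J_{m^+}(g+g^+)=J_m(\sigma-g^+-\widehat\sigma)-(J_{m^+}-J_m)(g+g^+).
$$
Since $\|g+g^+\|_p\le C\theta\varepsilon$, the right side is $O_P(\theta^3\varepsilon^{j+1})$ in $C^p$. Also $\|m^+-M\|_{p_1}=O_P(\theta^2\varepsilon)$, so $J_{m^+}^{-1}$ is bounded in $C^p$ with probability approaching one.

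Take $g+g^+$ as the new neutral part, and $J_{m^+}^{-1}$ times the right side as the new $\sigma$. Component $i$ of $g+g^+$ is $O(\theta\varepsilon^i)$ for $i\le j$ and zero for $i>j$. Since $\theta^3=o(n^\eta)$, the induction is complete. $\square$

**Proof of Theorem 1.** The assumptions remain true when $\tau$ is reduced. If $\tau>1/(2k)$, replace it by $1/(2k)$ and take $\eta<1/(2k)$; the last remainder in the expansion is then $o(n^{-1/2})$. We may thus assume $\tau\le1/(2k)$ and $\eta<\tau$.

Apply Proposition 2 with $j=k$ and $p=3k$ to each half of the sample. For the resulting $m$, (3) and neutrality give
$$
\beta-\iint qm_1=\langle\lambda^m,g\rangle+\langle\lambda^m,\sigma\rangle=\langle\lambda^m,\sigma\rangle .
$$
By Lemma 2, the conditional bias on each half is $O(n^\eta\varepsilon^{k+1})$ with probability approaching one.

Since $\|m-M\|_{3k}=o_P(1)$, Lemma 1 implies $\sup|\psi_k(\cdot\,;m,\lambda^m)-\psi^*|=o_P(1)$. Conditional on the training half, Chebyshev's inequality makes the centered average of this difference $o_P(n^{-1/2})$. This proves the expansion. Boundedness and the same uniform convergence give $\widehat\Omega-\operatorname{Var}\psi^*=o_P(1)$.

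It remains to bound the variance below. The coefficient of $T$ in $\psi^*$ is
$$
c^*=W\mathbf 1\{X\in I_k\}J_M(X,\widehat V)^{-\top}b_Z(\widehat V).
$$
Conditioning on $(Z,V)$ and using Assumption 3 gives $\operatorname{Var}\psi^*\ge\mathbb E|c^*|^2/C\ge|\mathbb Ec^*|^2/C$. The three cases in the proof of Lemma 2 show that
$$
c^*=WJ_M(X^*,V)^{-\top}b_Z(V)+O(|e|).
$$
Apply (8) to the columns of $J_M^{-1}$, and use $\lambda^M=qJ_M^\top\mathbf e_1$. This gives $\mathbb Ec^*=\mathbf e_1+O(\varepsilon)$. Lyapunov's central limit theorem now yields the last claim. $\square$

## Appendix C. Proofs of the Lower Bounds

We perturb the outcome density and offset the perturbation by changing the distribution of the first-stage error. Matching the moments of two priors is a standard device (Lepski, Nemirovski, and Spokoiny, 1999). Here the priors must be supported on quantile functions, and this restricts which perturbations can be offset.

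Let $\sigma_1,\dots,\sigma_K$ be smooth functions of $(x,v)$ whose derivatives of each order are bounded uniformly in $n$. Suppose they vanish unless $v$ lies in a fixed compact set $\mathcal V\subset(0,1)$. For a curve $r$ on $[0,1]$, define
$$
(\mathcal Nr)(v)=\sum_{i=1}^K\Big(-\frac d{dv}\Big)^{i-1}\sigma_i(r(v),v),\qquad \pi_\delta=\pi+\delta\sum_{i=1}^K\sigma_i\,\partial_v^i\pi .
$$
For small $\delta$, $\pi_\delta$ is a conditional density. It arises from a triangular model in which $U$ consists of $V$ and an independent uniform variable. Integration by parts shows that replacing $\pi$ by $\pi_\delta$ changes $\beta$ by
$$
\delta\iint q(x)\,\partial_v\mu(x,v)\,(\mathcal Nx)(v)\,dv\,dx,\tag{12}
$$
where $\mathcal Nx$ is $\mathcal N$ applied to the constant curve $x$.

**Lemma 3 (Indistinguishable models).** Let $r_0$ satisfy the bounds in Assumption 1(i), with $\|r_0(z,\cdot)-\widehat r(z,\cdot)\|_1\le\varepsilon/2$ and $\mathcal Nr_0(z,\cdot)=0$ for all $z$. Put $\delta=c\varepsilon^K$ if every $\sigma_i$ is affine in $x$, and $\delta=c\min\{\varepsilon^K,n^{-1/2}\varepsilon^{-2}\}$ otherwise. For small $c>0$ and large $n$, there are two priors on $\mathcal P_n$, with outcome densities $\pi_\delta$ and $\pi$ respectively, under which the laws of the sample are within total variation distance $1/2$.

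**Proof.** Fix $z$; all bounds are uniform in it. Choose a fixed $N>K$ with $\varepsilon^{(N-K)/2}=o(n^{-1/2})$. Write $\operatorname{av}$ for the average over $d=1,\dots,N$.

*Step 1: the first mixture.* Choose small distinct numbers $t_1,\dots,t_N$ with sum zero. Let $\chi$ be smooth, compactly supported in $(0,1)$, and equal to one near $\mathcal V$. Set $r_d=r_0+\varepsilon t_d\chi$ and $R=\operatorname{av}\mathcal Nr_d$. In the affine case $R=\mathcal Nr_0=0$. In general, the terms linear in $t_d$ cancel and $\|R\|_1=O(\varepsilon^2)$. In both cases,
$$
\delta\|R\|_1\le Cc\,n^{-1/2}.\tag{13}
$$

Use the coordinate $w\in[0,1]$ defined by $X=r_0(w)$. Under $r_d$, we have $V=w+h_d(w)$, where $\|h_d\|_p=O(\varepsilon)$ for all $p$. On a fixed compact neighborhood $\mathcal V'$ of $\mathcal V$, $h_d=-\varepsilon t_d/r_0'+O(\varepsilon^2)$.

Put $\pi_i=\partial_v^i\pi(y\mid r_0(w),w)$ and $a_i=\operatorname{av}h_d^i/i!$. With outcome density $\pi$, the averaged density of $(Y,w)$ is
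$$
\operatorname{av}\pi(y\mid r_0,w+h_d)(1+h_d')=\sum_{i=0}^{N-1}(a_i+a_{i+1}')\pi_i+O(\varepsilon^N).\tag{14}
$$
This expansion holds for any $N$ functions with $\|h_d\|_1=O(\varepsilon)$ that vanish near the endpoints.

Replacing $\pi$ by $\pi_\delta$ adds $\delta\sum_{l=1}^{N-1}\zeta_l\pi_l+O(\varepsilon^N)$ to (14), where
$$
\zeta_l=\operatorname{av}\sum_{i=1}^{\min(l,K)}\sigma_i(r_0,w+h_d)(1+h_d')\frac{h_d^{\,l-i}}{(l-i)!}.
$$
For large $n$, the $\zeta_l$ are supported in the interior of $\mathcal V'$. They satisfy $\|\zeta_l\|_p=O(\varepsilon^{(l-K)_+})$ for all $p$.

*Step 2: the second mixture.* Define
$$
\phi_N=0,\qquad \phi_i=\sum_{l=i}^{N-1}\Big(-\frac d{dw}\Big)^{l-i}\zeta_l\quad(1\le i<N).
$$
Then $\phi_i+\phi_{i+1}'=\zeta_i$ and $\|\delta\varepsilon^{-i}\phi_i\|_1\le Cc$.

Consider the map $(u_1,\dots,u_N)\mapsto(\operatorname{av}u_d^i/i!)_{i=1}^N$. Its Jacobian is a scaled Vandermonde matrix, which is nonsingular when the $u_d$ are distinct. For $w\in\mathcal V'$, the vector $(h_d(w)/\varepsilon)_d$ stays in a compact set of such points. For small $c$, the inverse function theorem therefore gives smooth functions $\widetilde h_d$, equal to $h_d$ outside $\mathcal V'$, with
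$$
\|\widetilde h_d-h_d\|_1\le Cc\varepsilon,\qquad \operatorname{av}\widetilde h_d^{\,i}/i!=a_i+\delta\phi_i\quad(1\le i\le N).
$$
Put $\widetilde r_d=r_0\circ(\mathrm{id}+\widetilde h_d)^{-1}$. If the $t_d$, and then $c$, are small enough, all $r_d$ and $\widetilde r_d$ are strictly increasing and within $\varepsilon$ of $\widehat r$ in $C^1$.

By (14), the averaged density under $(\pi,\widetilde r_d)$ minus that under $(\pi_\delta,r_d)$ equals
$$
\delta\phi_1'\pi_0+O(\varepsilon^N).\tag{15}
$$

*Step 3: the remaining term.* Let $\varphi$ be smooth. Integrate by parts, use Taylor's formula for $\varphi^{(i)}(w+h_d)$, and substitute $v=w+h_d(w)$. This gives
$$
\int\phi_1\varphi'=\sum_{l=1}^{N-1}\int\zeta_l\varphi^{(l)}
=\operatorname{av}\sum_{i=1}^K\int\sigma_i(r_d(v),v)\varphi^{(i)}(v)\,dv+O(\varepsilon^{N-K}\|\varphi\|_N).
$$
The leading term on the right is $\int R\varphi'$. The function $\phi_1-R$ has compact support in $(0,1)$ and bounded derivatives of each order. Taking $\varphi'=-(\phi_1-R)''$ therefore gives
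$$
\int(\phi_1'-R')^2=O(\varepsilon^{N-K}).
$$
With (13), the $L^2$ norm of (15) is at most $(Cc+o(1))n^{-1/2}$. Both averaged densities are bounded away from zero, so their Hellinger distance obeys a bound of the same form. The laws of $n$ independent observations from them are thus within total variation distance $Cc+o(1)$.

*Step 4: the priors.* Divide the range of $Z_0$ into $n^3$ equal cells. Give each cell an independent uniform label $d$. On that cell, use the first stage $r_d$ under the first prior and $\widetilde r_d$ under the second. Every realization belongs to $\mathcal P_n$.

With probability at least $1-1/n$, the observations fall in distinct cells. Conditional on such instrument values, they are independent draws from the averaged densities. The total variation distance is therefore at most $Cc+o(1)$, which is below $1/2$ for small $c$. $\square$

**Proof of Theorem 2.** The target is constant under each prior in Lemma 3. By Le Cam's two-point argument, the difference between its two values is a lower bound. Below, $\chi_0\ge0$ is a nonzero smooth function compactly supported in $(0,1)$. Put $\bar\mu(v)=\int q(x)\mu(x,v)\,dx$, so that $\bar\mu'>0$.

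(a) Let $\mathcal L\varphi$ be the Wronskian of $s_1',\dots,s_D',\varphi'$. This is a linear differential operator of order $D+1$ with nonvanishing leading coefficient. Its kernel is $\operatorname{span}(1,s_1,\dots,s_D)$.

If $s_0\notin\operatorname{span}(s_1,\dots,s_D)$, take $r_0=\widehat r$ and $G=\mathcal Ls_0\not\equiv0$. Otherwise, fix a smooth $s_*$ with $\|s_*\|_1\le1/2$ and $\mathcal Ls_*\not\equiv0$, and take $r_0=\widehat r+\varepsilon s_*$ and $G=\varepsilon\mathcal Ls_*$. In both cases, $\mathcal Lr_0(z,\cdot)=G$ for every $z$.

Choose $\chi_0$ supported where $G$ has a strict constant sign. There are smooth functions $c_i$, vanishing outside the support of $\chi_0$, such that
$$
\chi_0\mathcal L\varphi=\sum_{i=1}^{D+2}\Big(-\frac d{dv}\Big)^{i-1}(c_i\varphi).
$$
Set $K=D+2$ and $\sigma_i(x,v)=xc_i(v)-\mathbf 1\{i=1\}\chi_0(v)G(v)$. These functions are affine in $x$, and $\mathcal Nr=\chi_0(\mathcal Lr-G)$. Hence $\mathcal Nr_0=0$ and $\mathcal Nx=-\chi_0G$.

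By (12), the two targets differ by $c\varepsilon^{D+2}\,|\int\chi_0G\bar\mu'|$, which is a positive constant times $\varepsilon^\kappa$. The bound $n^{-1/2}$ follows by taking $r=\widehat r$ and comparing $\pi$ with $\pi+cn^{-1/2}(y-\frac12)$.

(b) Take $r_0=\widehat r$, $K=2$, $\sigma_2=x\chi_0$, and $\sigma_1=x\chi_0'+\Lambda\chi_0$. Then $\mathcal Nr=\chi_0\{\Lambda(r,v)-r'\}$, which vanishes on every fitted curve. The difference (12) equals $\delta\iint q\,\partial_v\mu\,\Lambda\chi_0$, a positive multiple of $\delta$.

(c) Take $r_0=\widehat r$, $K=2$, $\sigma_2=\chi_0$, and $\sigma_1=\chi_0'$. Then $\mathcal N$ vanishes on every curve, and the affine case of Lemma 3 applies. The weighted target changes by
$$
\delta\int\varpi\,(\chi_0\bar\mu')'=-\delta\int\varpi'\chi_0\bar\mu' .
$$
Choosing $\chi_0$ supported where $\varpi'$ has a strict constant sign makes this a nonzero multiple of $\varepsilon^2$. $\square$
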